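# A Primal-Dual Search Direction for Semidefinite Optimization with Polynomial Long Steps and Quadratic Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semidefinite optimization (SDO), polynomial bounds for long steps are known for scaled search directions, while quadratic error estimates are known for unscaled ones. We construct a direction with both properties. It exists at every strictly feasible pair, and its cost has the same order as that of the H..K..M direction. Started in a wide neighborhood of the central path, the resulting long-step method needs $O(n\log(1/\epsilon))$ iterations with one Schur matrix each. It converges Q-quadratically if the optimal pair is unique and strictly complementary. A variant with two more right-hand sides keeps the bound and has Q-order two under strict complementarity alone. We also show that neither of the two Gauss–Newton approaches combines these properties. For $n\ge6$, no scale-invariant least squares direction has even a superlinear error estimate, whatever norm is attached to the iterate. The unscaled Gauss–Newton direction can stall in every wide neighborhood when $n$ is large.

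**Key words.** semidefinite optimization, primal-dual search directions, long-step methods, quadratic convergence

**AMS subject classifications.** 90C22, 90C51, 65K05

## 1. Introduction

In linear optimization one search direction gives both polynomial long-step methods and fast local convergence [22, 23]. Its many extensions to SDO, surveyed in [19], divide these virtues among themselves. The Nesterov–Todd (NT) and H..K..M directions admit polynomial long-step methods, with $O(n\log(1/\epsilon))$ iterations for NT [16]. The Alizadeh–Haeberly–Overton (AHO) direction is a true Newton direction [1], but it may fail to exist away from the central path [20].

The Gauss–Newton (GN) direction of Kruk et al. [8] exists at all strictly feasible pairs and retains the local behavior of Newton's method; see also [9]. De Klerk, Peng, Roos, and Terlaky [3] scaled its least squares problem and proved a polynomial bound for short steps. In their experiments, however, the scaled Gauss–Newton (SGN) direction behaved like the other scaled directions. This raises two questions. Does scaling necessarily destroy the local behavior? Can any direction have both virtues?

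We answer both questions. Sections 2–5 construct a direction that has the long-step bound of NT and the quadratic error estimate of AHO and GN. Section 6 shows that, for $n\ge6$, this estimate is incompatible with scale invariance for every choice of norm. It also shows that the GN direction does not support long steps.

Earlier polynomial methods with superlinear convergence use narrow neighborhoods and separate corrector steps [5, 12, 17]. An example in [6] points to the difficulty for the H..K..M direction. The AHO-based methods in [7, 11, 18] converge fast under strict complementarity, but no polynomial bound is given for them. The recent superlinear methods in [13] also use AHO-type directions. The Gu–Toh direction [21] combines the two kinds of behavior well in practice, but we know of no quadratic convergence proof for it. To our knowledge, no earlier direction has been shown to have both properties.

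Several ingredients have precedents. Newton's method on a Schur complement goes back to Fletcher [4]. Directions described by infinitesimal congruences appear in [15], and with triangular factors in [2]. The correction in section 5 is suggested by the expansion of weighted paths in $\sqrt\mu$ in [10]. It is combined with Wright's device of fast steps in slowly widening neighborhoods [22].

**Preliminaries.** The problems are

$$\text{(P)}\ \ \inf\{\operatorname{Tr}CX:\operatorname{Tr}(A_iX)=b_i\ (1\le i\le m),\ X\succeq0\},$$

$$\text{(D)}\ \ \sup\Big\{b^Ty:\sum_iy_iA_i+S=C,\ S\succeq0\Big\},$$

with symmetric $n\times n$ data and linearly independent $A_i$. We assume that a strictly feasible pair exists. Let $\mathcal D$ be the span of the $A_i$ and let $\mathcal P=\mathcal D^\perp$. The pairs $(X,S)$ satisfying the equality constraints form a translate $\mathcal F$ of $\mathcal P\times\mathcal D$. The symbol $\|\cdot\|$ denotes the Frobenius norm.

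Put $\mu=\operatorname{Tr}(XS)/n$. For $0<\gamma<1$, the *wide neighborhood* is

$$\mathcal N(\gamma)=\{(X,S)\in\mathcal F:\ X,S\succ0,\ \lambda_{\min}(XS)\ge\gamma\mu\}.$$

An optimal pair is *strictly complementary* if $X^*+S^*\succ0$. We call the problem *regular* if its optimal pair is unique and strictly complementary.

A direction $(\Delta X,\Delta S)\in\mathcal P\times\mathcal D$ aims at $XS=\sigma\mu I$, where $0\le\sigma\le1$. Near the solution of a regular problem, the AHO and GN Jacobians have full column rank [1, 8]. These directions therefore satisfy

$$\|(X+\Delta X,S+\Delta S)-(X^*,S^*)\|=O\big(\|(X,S)-(X^*,S^*)\|^2+\sigma\mu\big).\tag{1}$$

A *scaling* is a transformation

$$(X,S,\mathcal D)\mapsto(cP^{-T}XP^{-1},\ PSP^T,\ P\mathcal DP^T),\qquad c>0,\quad\det P\ne0.$$

It multiplies the eigenvalues of $XS$ by $c$, so it preserves $\mathcal N(\gamma)$. A direction is *scale invariant* if it commutes with all scalings. The NT, H..K..M, and SGN directions are examples.

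## 2. The new search direction

The direction depends on a subspace $\mathcal U\subseteq\mathbb R^n$, which is a guess for the range of $X^*$. The results of this section and the next hold for every guess. Apply a scaling with $P\mathcal U=\{0\}\times\mathbb R^r$, and partition all matrices into blocks of orders $n-r$ and $r$. Let $\Pi_1=\operatorname{diag}(I,0)$ and $\Pi_2=\operatorname{diag}(0,I)$. Define

$$\mathcal L=\{N:\ N=\Pi_2N\Pi_1\},\qquad\mathcal H=\{H=H^T:\ (HX+SXHS^{-1})_{12}=0\}.$$

Given a pair $(\hat X,\hat S)$ of symmetric matrices, called the *anchor*, consider the system

$$\begin{aligned}X^+&=\hat X-K^TX-XK,\qquad S^+=\hat S+KS+SK^T,\\K&=HS^{-1}+N,\quad H\in\mathcal H,\quad N\in\mathcal L,\qquad(X^+,S^+)\in\mathcal F.\end{aligned}\tag{2}$$

Put

$$Y=S_{11}^{-1}S_{12}+X_{12}X_{22}^{-1},\qquad\omega=\operatorname{Tr}(S_{11}YX_{22}Y^T),\qquad\nu=\sigma\mu+\omega/n.$$

The *split direction* is $(\Delta X,\Delta S)=(X^+-X,S^+-S)$ for the anchor

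$$\begin{aligned}\hat X&=\operatorname{diag}\big(\nu S_{11}^{-1}-X_{12}X_{22}^{-1}X_{21},\ X_{22}\big),\\\hat S&=\operatorname{diag}\big(S_{11},\ \nu X_{22}^{-1}-S_{21}S_{11}^{-1}S_{12}\big).\end{aligned}\tag{3}$$

To motivate this, note that $XS=\nu I$ is equivalent to

$$Y=0,\qquad X_{11}-X_{12}X_{22}^{-1}X_{21}=\nu S_{11}^{-1},\qquad S_{22}-S_{21}S_{11}^{-1}S_{12}=\nu X_{22}^{-1}.$$

Linearizing these equations with $S_{11}$ and $X_{22}$ frozen gives (2)–(3) with $H=0$. The variable $H$ releases the frozen blocks. It enters through an infinitesimal congruence, so it does not affect the eigenvalues of $XS$ to first order. The space $\mathcal H$ is chosen to make identity (5) below hold.

**LEMMA 2.1.** *The definition depends only on $\mathcal U$ and not on the chosen scaling. It commutes with every scaling if $\mathcal U$ is replaced by $P\mathcal U$.*

*Proof.* It suffices to consider block lower triangular $P$. The maps $H\mapsto PHP^T$ and $N\mapsto PNP^{-1}$ carry $\mathcal H$ and $\mathcal L$ to the corresponding spaces of the scaled pair. They send $K$ to $PKP^{-1}$.

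If $P$ is block diagonal, then $\omega$ and $\nu$ are multiplied by $c$, and (3) transforms like $(X,S)$. It remains to take $c=1$ and $P=I+N_0$ with $N_0\in\mathcal L$. Then $S_{11}$, $X_{22}$, and $Y$ are unchanged. Block multiplication shows that the new anchor is the image of

$$(\hat X+N_0^TX+XN_0,\ \hat S-N_0S-SN_0^T).$$

This change is absorbed by $N$. ∎

**Existence and uniqueness of the new direction.** Using the Cholesky factor of $S$ in Lemma 2.1, we may assume that $S=I$. In these coordinates we write $W$ for $X$, and we put $|K|^2=\operatorname{Tr}(K^TWK)$.

**THEOREM 2.2.** *At every strictly feasible pair, system (2) has exactly one solution $(X^+,S^+,H,N)$ for every anchor. The split direction satisfies*

$$\mu(X+\alpha\Delta X,S+\alpha\Delta S)=(1-\alpha+\alpha\sigma)\mu.$$

*Proof.* Let $S=I$. Then $K=H+N$, and $H\in\mathcal H$ means

$$W_{11}H_{12}+H_{12}W_{22}=-H_{11}W_{12}-W_{12}H_{22}.\tag{4}$$

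Every symmetric $Z$ equals $K+K^T$ for exactly one pair $(H,N)$. Indeed, $H_{ii}=Z_{ii}/2$, the Sylvester equation (4) determines $H_{12}$, and $N_{21}=Z_{21}-2H_{21}$. Hence

$$\mathcal T(KS+SK^T)=K^TX+XK$$

defines a linear operator $\mathcal T$ on symmetric matrices. Since $N^2=0$ and $\operatorname{Tr}(N(HW+WH))=0$, we have

$$\operatorname{Tr}(Z\,\mathcal TZ)=2|K|^2+2\operatorname{Tr}(WK^2)=2|K|^2+2|H|^2.\tag{5}$$

System (2) is the square linear system

$$X^+-\hat X+\mathcal T(S^+-\hat S)=0,\qquad(X^+,S^+)\in\mathcal F.\tag{6}$$

It is nonsingular by (5) and the orthogonality of $\mathcal P$ and $\mathcal D$.

Finally, $K$ cancels from $\operatorname{Tr}\Delta X+\operatorname{Tr}(W\Delta S)$. As $\omega=\operatorname{Tr}(W_{12}W_{22}^{-1}W_{21})$, this sum equals $n\nu-\omega-n\mu=n(\sigma-1)\mu$. Together with $\operatorname{Tr}(\Delta X\Delta S)=0$, this gives the last claim. ∎

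For $\mathcal U=\{0\}$ and $\mathcal U=\mathbb R^n$, the split direction is the primal H..K..M direction [14].

## 3. Estimating the step length

In this section $(X,S)\in\mathcal N(\gamma)$ and $\sigma=\gamma$. We scale so that $S=I$ and $\mu=1$. Thus $W\succeq\gamma I$ and $\operatorname{Tr}W=n$.

Both $W_{22}$ and its Schur complement in $W$ are $\succeq\gamma I$. Their traces add up to $n-\omega$, so $\omega\le(1-\gamma)n$ and $\gamma\le\nu\le1$. Put

$$E=\operatorname{diag}(0,W_{22}^{-1}),\qquad D=\nu E-\Pi_2,\qquad B=\tfrac12(\Pi_1-\Pi_2+EW)=\frac12\begin{pmatrix}I&0\\W_{22}^{-1}W_{21}&0\end{pmatrix}.$$

Equations (2)–(3) become

$$\Delta S=D+K+K^T,\qquad\Delta X=\nu\Pi_1-(B+K)^TW-W(B+K).\tag{7}$$

**LEMMA 3.1.** *With $a=\sqrt{n/\gamma}$, one has $|B|\le a$, $|K|\le\frac52a$, and $\|\Delta S\|\le6a/\sqrt\gamma$.*

*Proof.* First, $|B|^2=\frac14(\operatorname{Tr}W_{11}+3\omega)\le n$ and $\nu^2\operatorname{Tr}W^{-1}\le a^2$. Each eigenvalue $\lambda$ of $W_{22}$ satisfies

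$$(\nu-\lambda)^2/\lambda\le\lambda+\nu^2/\gamma-2\nu\le\lambda+1/\gamma-1.$$

Summing gives $|D|\le a$.

The matrix $\nu\Pi_1-B^TW-WB$ has zero $22$ block, so it is orthogonal to $D$. Also $BN=0$. Substituting (7) into $\operatorname{Tr}(\Delta X\Delta S)=0$ and using (5), we obtain

$$|K|^2+|H|^2=\nu\operatorname{Tr}(H\Pi_1)-\operatorname{Tr}(HWB)-\operatorname{Tr}(B^TWK)-\operatorname{Tr}(DWK).$$

By the Cauchy–Schwarz inequality, the right-hand side is at most $2a(|H|+|K|)$. Hence $|K|\le(1+\sqrt2)a$. The last bound follows from $\sqrt\gamma\,\|\Delta S\|\le|D|+2|K|$. ∎

**LEMMA 3.2.** *One has $(X+\alpha\Delta X,S+\alpha\Delta S)\in\mathcal N(\gamma)$ for*

$$0\le\alpha\le\bar\alpha:=\frac{\gamma^2(1-\gamma)}{132n}.$$

*Proof.* Let $V=W-\gamma I\succeq0$ and $M=K+B+\frac\gamma2E$. Since $|E|^2=\operatorname{Tr}E\le a^2$, we have $|M|\le4a$. From

$$B+B^T=\Pi_1-\Pi_2+\tfrac12(EV+VE)+\gamma E$$

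and (7) we get

$$\Delta X+\gamma\Delta S=(\nu-\gamma)(\Pi_1+\gamma E)-M^TV-VM.$$

The first term on the right is positive semidefinite. Therefore

$$W+\alpha\Delta X-\gamma(I-\alpha\Delta S)\succeq(I-\alpha M)^TV(I-\alpha M)-\alpha^2M^TVM\succeq-16\alpha^2a^2I.$$

Lemma 3.1 gives $\alpha\|\Delta S\|\le\frac12$. So $R=(I+\alpha\Delta S)^{-1}$ satisfies

$$\tfrac23I\preceq R\preceq I-\alpha\Delta S+2\alpha^2(\Delta S)^2.$$

The new value of $\mu$ is $\mu^+=1-\alpha(1-\gamma)$. Combining the last two displays yields

$$W+\alpha\Delta X-\gamma\mu^+R\succeq\big(\tfrac23\alpha\gamma(1-\gamma)-88\alpha^2a^2\big)I\succeq0.$$

This is the claim. ∎

## 4. Complexity analysis of a primal-dual method

Put

$$\underline\sigma=\min\{\gamma,\ \omega/(n\mu)+\mu\}.$$

Call $(\alpha,\sigma)\in[0,1]\times[\underline\sigma,1]$ *admissible* if the corresponding step ends in $\mathcal N(\gamma)$. The *default candidates* are $(\bar\alpha,\gamma)$ and the pairs $(1,2^j\underline\sigma)$ with $j\ge0$ an integer and $2^j\underline\sigma\le1$.

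**LONG-STEP ALGORITHM.**

> **Input:** $\gamma\in(0,1)$, $\epsilon>0$, and $(X^1,S^1)\in\mathcal N(\gamma)$.
>
> Set $(X,S):=(X^1,S^1)$. While $\operatorname{Tr}(XS)>\epsilon$:
>
> 1. Let $\mathcal U$ be spanned by the eigenvectors of $X-S$ with positive eigenvalues.
> 2. Compute the split direction, which is an affine function of $\sigma$.
> 3. Choose an admissible $(\alpha,\sigma)$ that reduces $\mu$ at least as much as every admissible default candidate.
> 4. Set $X:=X+\alpha\Delta X$ and $S:=S+\alpha\Delta S$.

In particular, one may always take the admissible step with the smallest duality gap.

**THEOREM 4.1.** *For $\epsilon\le n\mu^1$, the algorithm stops after at most*

$$\left\lceil\frac{132\,n}{\gamma^2(1-\gamma)^2}\log\frac{n\mu^1}{\epsilon}\right\rceil$$

*iterations.*

*Proof.* The candidate $(\bar\alpha,\gamma)$ is admissible by Lemma 3.2. By Theorem 2.2, each iteration multiplies $\mu$ by at most $1-\bar\alpha(1-\gamma)$. ∎

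## 5. Local convergence

We now omit the stopping test and assume that a strictly complementary optimal pair exists. Choose an orthonormal basis in which

$$X^*=\operatorname{diag}(0,X_{22}^*),\qquad S^*=\operatorname{diag}(S_{11}^*,0),\qquad X_{22}^*,S_{11}^*\succ0.$$

Let $\mathcal A$ be the affine space of pairs in $\mathcal F$ whose blocks $X_{11},X_{12},S_{12},S_{22}$ vanish. Let $d(X,S)$ be the distance to $\mathcal A$. For a regular problem, $\mathcal A=\{(X^*,S^*)\}$.

Constants in $O(\cdot)$ depend only on the problem and on $\gamma$, and $\asymp$ denotes two-sided bounds of this kind. For statements about a sequence of iterates, they may also depend on that sequence. Equivalence of norms gives

$$d(X,S)\asymp\|X_{11}\|+\|X_{12}\|+\|S_{12}\|+\|S_{22}\|\quad\text{on }\mathcal F.\tag{8}$$

**LEMMA 5.1.** *Let $(X,S)\in\mathcal N(\gamma)$ with $\mu$ sufficiently small. Put $t=\sqrt\mu$ and $\beta=d(X,S)/t$, and let $(\bar X,\bar S)$ be the nearest pair in $\mathcal A$. Then $t=O(\beta)$ and $\beta=O(1)$. There is a scaling with $c=1/\mu$, indicated by tildes, that fixes every pair in $\mathcal A$ and maps $\mathcal U$ to the range of $X^*$. It has the following properties.*

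(a) *The matrices $\tilde X,\tilde S$ and their inverses are $O(1)$. Their off-diagonal blocks are $O(\beta)$. Both $\tilde X_{22}-\bar X_{22}$ and $\tilde S_{11}-\bar S_{11}$ are $O(t\beta)$.*

(b) *The orthogonal projector onto $\tilde{\mathcal D}$ differs by $O(t)$ from that onto a fixed space $\mathcal G$. This space is a direct sum of subspaces of the $11$ block, the off-diagonal blocks, and the $22$ block. For a regular problem, matrices in $\mathcal G$ have zero $11$ block and matrices in $\mathcal G^\perp$ have zero $22$ block.*

(c) *One has $\operatorname{Tr}(\tilde X_{21}\tilde S_{12})=O(t\beta)$ and $\omega/\mu+\mu\asymp\beta^2$.*

(d) *Every $(X',S')\in\mathcal F$ satisfies*

$$d(X',S')=O\big(t\|\tilde X'_{12}\|+t\|\tilde S'_{12}\|+t^2\|\tilde X'_{11}\|+t^2\|\tilde S'_{22}\|\big).$$

*Proof.* Feasible pairs with $\mu\le1$ are bounded, by strict feasibility. Orthogonality gives $\operatorname{Tr}(XS^*)+\operatorname{Tr}(X^*S)=n\mu$. Hence $\|X_{11}\|+\|S_{22}\|\asymp t^2$, and semidefiniteness gives $X_{12},S_{12}=O(t)$. The bounds on $\beta$ follow from (8).

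Let $T=\operatorname{diag}(I,t^{-1}I)$. The matrices $t^{-2}T^{-1}XT^{-1}$ and $TST$ are bounded, and the eigenvalues of their product are at least $\gamma$. Their inverses are therefore bounded too.

For small $\mu$, the $11$ block of $X-S$ is thus uniformly negative definite and its $22$ block is uniformly positive definite. By perturbation of spectral subspaces, $\mathcal U=\{(\Theta v,v)\}$ with $\Theta=O(t\beta)$. Take

$$P=T\begin{pmatrix}I&-\Theta\\0&I\end{pmatrix}=(I+O(t^2\beta))\,T.$$

This scaling fixes $\mathcal A$ and maps $\mathcal U$ as required. Parts (a) and (d) follow by block multiplication and (8). So does

$$\beta\asymp\|\tilde X_{12}\|+\|\tilde S_{12}\|+t.\tag{9}$$

For (b), choose a basis of $\mathcal D$ in three groups:

- matrices with independent $22$ blocks;
- matrices with zero $22$ block and independent $12$ blocks;
- matrices supported on the $11$ block.

Apply the congruence by $P$ and multiply the groups by $t^2$, $t$, and $1$, respectively. Up to $O(t)$, this gives fixed independent matrices supported on the $22$, off-diagonal, and $11$ blocks. Let $\mathcal G$ be their span.

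For a regular problem the third group is empty, since otherwise $S^*$ would not be unique. The $22$ blocks of the first group span all symmetric matrices of their order, since otherwise $X^*$ would not be unique.

For (c), apply (b) to the bounded pair $(\tilde X-X^*,\tilde S-S^*)\in\tilde{\mathcal P}\times\tilde{\mathcal D}$. The blocks $\tilde X_{12}$ and $\tilde S_{12}$ lie within $O(t)$ of mutually orthogonal spaces, which proves the first claim. The second follows from (9) and

$$\frac\omega\mu=\|\tilde S_{11}^{-1/2}\tilde S_{12}\tilde X_{22}^{1/2}\|^2+\|\tilde S_{11}^{1/2}\tilde X_{12}\tilde X_{22}^{-1/2}\|^2+2\operatorname{Tr}(\tilde X_{21}\tilde S_{12}).\qquad∎$$

In the remaining proofs of this section, and in Lemma 5.2, matrices refer to this scaled problem and we drop the tildes. The scalars $\mu,\omega,d$ keep their original meaning. The scaled value of $\nu$ is $\sigma+O(\beta^2)$.

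By (a), the pair $(X,S)$ ranges over a compact set of positive definite pairs. The operator $\mathcal T$ and the map $KS+SK^T\mapsto(H,N)$ depend smoothly on the pair. They are therefore uniformly bounded, and the quadratic form of $\mathcal T$ is uniformly positive by (5).

Write $Z_o$ for the off-diagonal part of a partitioned matrix $Z$. At a block diagonal pair, (4) gives $H_{12}=0$, and $\mathcal T$ commutes with $Z\mapsto Z_o$. Smoothness then gives

$$H_{12}=O(\beta\|H\|)\quad(H\in\mathcal H),\qquad(\mathcal TZ)_o=\mathcal T(Z_o)+O(\beta\|Z\|).\tag{10}$$

**LEMMA 5.2.** *Suppose that an anchor lies within $\rho$ of a pair $(X',S')\in\mathcal F$. Then $X^+-X'$, $S^+-S'$, $H$, and $N$ are $O(\rho)$. If the anchor and $(X',S')$ are block diagonal, then $X^+_{12}$ and $S^+_{12}$ are $O(\beta\rho)$.*

*Proof.* The matrices $R_X=X^+-X'$ and $R_S=S^+-S'$ are orthogonal. By (6),

$$R_X+\mathcal TR_S=(\hat X-X')+\mathcal T(\hat S-S').$$

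Taking the inner product with $R_S$ gives $R_S=O(\rho)$, and the other bounds in the first claim follow.

In the block diagonal case, (10) gives $(R_X)_o+\mathcal T(R_S)_o=O(\beta\rho)$. By Lemma 5.1(b), these two off-diagonal parts lie within $O(t\rho)$ of $\mathcal G^\perp$ and $\mathcal G$. Replace them by their projections onto these spaces and repeat the argument. ∎

**Regular problems.** We can now prove the main result.

**THEOREM 5.3.** *Let the problem be regular. The split direction, with $\mathcal U$ chosen as in the algorithm, satisfies (1) at all pairs in $\mathcal N(\gamma)$ with sufficiently small $\mu$. In the long-step algorithm, both $\mu^k\to0$ and $(X^k,S^k)\to(X^*,S^*)$ Q-quadratically.*

*Proof.* Put $\rho=\sigma+\beta^2$. The anchor (3) lies within $O(\rho)$ of $(X^*,S^*)$. Hence $R_X=X^+-X^*$ and $R_S=S^+-S^*$ are $O(\rho)$. They lie within $O(t\rho)$ of $\mathcal G^\perp$ and $\mathcal G$, so $(R_X)_{22}$ and $(R_S)_{11}$ are $O(t\rho)$.

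The matrix $N$ does not contribute to these two blocks of (2). Lemma 5.1(a) therefore gives

$$H_{11}=O(t\rho+t\beta),\qquad(S^{-1}HX+XHS^{-1})_{22}=O(t\rho+t\beta).$$

These two blocks determine $H\in\mathcal H$. Indeed, if both vanish, a block lower triangular scaling to $S=I$ gives $\operatorname{Tr}(H(HW+WH))=0$, so $H=0$. By compactness, $H=O(t\rho+t\beta)$.

By (10), the off-diagonal blocks of (2) now read

$$X^+_{12}=-N_{21}^TX_{22}+O(t\rho),\qquad S^+_{12}=S_{11}N_{21}^T+O(t\rho).$$

The left-hand sides lie within $O(t\rho)$ of orthogonal spaces, while $\operatorname{Tr}(X_{22}N_{21}S_{11}N_{21}^T)\asymp\|N\|^2$. Thus $N=O(t\rho)$, and

$$\begin{aligned}X^+&=\begin{pmatrix}\sigma S_{11}^{-1}+O(\beta^2+t\sigma)&O(t\rho)\\O(t\rho)&X_{22}+O(t)\end{pmatrix},\\S^+&=\begin{pmatrix}S_{11}+O(t)&O(t\rho)\\O(t\rho)&\sigma X_{22}^{-1}+O(\beta^2+t\sigma)\end{pmatrix}.\end{aligned}\tag{11}$$

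By Lemma 5.1(d), the full step ends at distance $O(t^2\rho)=O(d^2+\sigma\mu)$ from the solution. This proves (1).

Lemma 5.1(c) gives $\underline\sigma\asymp\beta^2$, so every admissible step has $d^2=O(\sigma\mu)$. For some constant $c_1$, all late iterations therefore satisfy

$$d^{k+1}\le(1-\alpha)d^k+c_1\alpha\sigma\mu^k,\qquad\mu^{k+1}=(1-\alpha)\mu^k+\alpha\sigma\mu^k.$$

It follows that $d^{k+1}/\mu^{k+1}\le\max\{d^k/\mu^k,c_1\}$. Hence $d^k\asymp\mu^k$, and $\beta^2=O(\mu^k)$ along the iterates.

Let $\Lambda\ge1$ and $\Lambda\beta^2\le\sigma\le1$. Apply to (11) the scaling with $c=1/\sigma$ and $P=\operatorname{diag}(I,\sigma^{-1/2}I)$. The result is

$$\big(\operatorname{diag}(S_{11}^{-1},X_{22}),\ \operatorname{diag}(S_{11},X_{22}^{-1})\big)+O(t+1/\Lambda).$$

The displayed matrices are inverse to each other. So the full step is admissible if $\Lambda$ is a large constant and $\mu$ is small. Eventually some default candidate has $\sigma\in[\Lambda\beta^2,2\Lambda\beta^2]$. Thus

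$$\mu^{k+1}\le2\Lambda(d^k)^2=O((\mu^k)^2).$$

Since $d^k\asymp\mu^k$, the iterates converge at the same rate. ∎

**Degenerate problems.** Without uniqueness we use a correction that needs two more solutions of (2), with the same operator $\mathcal T$.

First solve (2) with the anchor

$$\Big(\tfrac12(\Pi_2X+X\Pi_2),\ S-\tfrac12(\Pi_2S+S\Pi_2)\Big),\tag{12}$$

and put $Q=\Pi_2-2N$. The effect of $N$ in (2) is to replace (12) by

$$\Big(\tfrac12(Q^TX+XQ),\ S-\tfrac12(QS+SQ^T)\Big).$$

The matrices $\Pi_2-2N$ are exactly the projectors with range $\mathcal U$. By uniqueness in Theorem 2.2, a scaling therefore sends $Q$ to $PQP^{-1}$.

Next let $(X^c,S^c)$ be the solution of (2) with the anchor

$$\big(Q^TXQ,\ (I-Q)S(I-Q)^T\big).\tag{13}$$

The *corrected algorithm* uses $\gamma_k=\gamma(k+1)/(2k)$. At its $k$th iterate $(X,S)\in\mathcal N(\gamma_k)$ it forms the trial pair

$$\tau(X,S)+(1-\tau)(X^c,S^c),\qquad\tau=k^3(\sqrt\omega+\mu).$$

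It accepts this pair if it lies in $\mathcal N(\gamma_{k+1})$ and at least halves $\mu$. Otherwise it performs one iteration of the long-step algorithm with parameter $\gamma_k$.

**THEOREM 5.4.** *The corrected algorithm needs at most four times the number of iterations stated in Theorem 4.1. If a strictly complementary optimal pair exists, then*

$$\mu^{k+1}=O\big((\mu^k)^2\log^3(1/\mu^k)\big)\qquad(k\to\infty).$$

*In particular, the duality gap converges with Q-order at least two.*

*Proof.* The first claim follows from $\gamma/2\le\gamma_k\le\gamma$. In particular, $\mu^k$ decreases at least geometrically. We apply Lemma 5.1 in $\mathcal N(\gamma/2)$. Part (c) gives $\tau\asymp k^3d=k^3t\beta$, so $\tau\to0$.

By part (b), the $11$ and off-diagonal parts of $X$ each lie within $O(t)$ of $\mathcal P$. Likewise, the $22$ and off-diagonal parts of $S$ lie within $O(t)$ of $\mathcal D$. Hence (12) lies within $O(t)$ of $\mathcal F$. Lemma 5.2 gives $Q=\Pi_2-N_0$ with $N_0\in\mathcal L$ and $N_0=O(t)$.

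Block multiplication shows that (13) equals

$$\big(\operatorname{diag}(O(t\beta),X_{22})-N_0^TX-XN_0,\ \ \operatorname{diag}(S_{11},O(t\beta))+N_0S+SN_0^T\big).$$

The terms containing $N_0$ are absorbed by $N$ in (2). What remains is block diagonal and within $O(t\beta)$ of $(\bar X,\bar S)$.

By Lemma 5.2, the pair $(X^c,S^c)$ differs from $(\operatorname{diag}(0,X_{22}),\operatorname{diag}(S_{11},0))$ by $O(t\beta)$, and its off-diagonal blocks are $O(t\beta^2)$. By Lemma 5.1(d), its distance to $\mathcal A$ in the original coordinates is $O(d^2)$.

Scale the trial pair with $c=1/\tau$ and $P=\operatorname{diag}(I,\tau^{-1/2}I)$. We obtain $(X_\tau,S_\tau)+O(k^{-3})$, where $X_\tau,S_\tau$ are $X,S$ with their off-diagonal blocks multiplied by $\sqrt\tau$.

The set $\{X\succ0,\ S\succeq\gamma_kX^{-1}\}$ is convex. It is also invariant under a simultaneous sign change of the off-diagonal blocks. Hence it contains $(X_\tau,S_\tau)$. Moreover, $\operatorname{Tr}(X_\tau S_\tau)=n+O(t\beta)$ by Lemma 5.1(c).

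The trial pair thus lies in $\mathcal N(\gamma_k-O(k^{-3}))$, and its value of $\mu$ is $\tau\mu^k(1+O(k^{-3}))$. Since $\gamma_k-\gamma_{k+1}\asymp k^{-2}$, it is accepted for all large $k$. Convexity of the distance gives

$$d^{k+1}\le\tau d^k+O((d^k)^2)=\tau d^k(1+O(k^{-3})).$$

As $\sum k^{-3}<\infty$, the ratio $d^k/\mu^k$ is bounded. Hence $\mu^{k+1}=O(k^3(\mu^k)^2)$. Finally, $k=O(\log(1/\mu^k))$. ∎

## 6. Relation to other search directions

**Scale-invariant directions.** The split direction fails to be scale invariant only through the choice of $\mathcal U$. We show that such a failure is necessary for (1).

A *least squares rule* assigns to each positive definite pair $(X,S)$ a convex quadratic function $q_{X,S}(\Delta X,\Delta S)$ that does not depend on the problem data. Its direction minimizes $q_{X,S}$ over $\mathcal P\times\mathcal D$. No continuity in $(X,S)$ is assumed.

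For fixed $\sigma$, this class contains the GN and SGN directions and their analogues for any Euclidean norm depending on $(X,S)$. It also contains every direction defined by a nonsingular linearization whose coefficients depend only on $(X,S)$.

**THEOREM 6.1.** *Let $n\ge6$ and $0<\gamma<1$. Suppose that a least squares rule has a unique, scale-invariant direction on $\mathcal N(\gamma)$ for every problem of order $n$. Then there are a regular problem, a constant $c_0>0$, and pairs in $\mathcal N(\gamma)$ converging to $(X^*,S^*)$ at which*

$$\|(X+\alpha\Delta X,S+\alpha\Delta S)-(X^*,S^*)\|\ge c_0\|(X,S)-(X^*,S^*)\|\quad\text{for all }\alpha\in\mathbb R.$$

*Proof.* We construct two problems that require different steps but that the rule cannot distinguish. Write $Z(i,j)$ for entries, and let $F_{ij}=e_ie_j^T+e_je_i^T$. Take

$$S=I,\qquad X=\begin{pmatrix}1&h\\h&1\end{pmatrix}\oplus\operatorname{diag}(a,b,a,b)\oplus I_{n-6}.$$

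Here $h\ne0$ is small and $a\ne b$ are close to $1$, so that $\lambda_{\min}(XS)\ge\gamma\mu$. Let block 2 consist of the indices $2,5,6$, and block 1 of the others.

Let $\mathcal D'$ be spanned by $F_{12}+F_{36}$ and all symmetric matrices supported on the $22$ block. Define $\mathcal D''$ in the same way with $F_{45}$ in place of $F_{36}$. Each space determines a problem for which $(X,S)$ is feasible.

Consider the finite group generated by sign changes of the coordinates $3,\dots,n$ and the permutation $(3\,5)(4\,6)$. It fixes $(X,S)$. By scale invariance, composing $q_{X,S}$ with a group element does not change its minimizer on any $\mathcal P\times\mathcal D$. We may therefore replace $q_{X,S}$ by its average over the group.

Sign symmetry separates the entries $(3,6)$ and $(4,5)$ from all others and from each other. The permutation exchanges them. So the average has the form

$$q_0(\text{other entries})+\phi\big(\Delta X(3,6),\Delta S(3,6)\big)+\phi\big(\Delta X(4,5),\Delta S(4,5)\big).$$

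It is invariant under the isometry that swaps only these two entries and their transposes. This isometry maps $\mathcal D'$ onto $\mathcal D''$. Hence the vector $z=(\Delta X(1,2),\Delta S(1,2))$ is the same for both problems.

For the first problem, let $N\in\mathcal L$ have $N(2,1)=N(6,3)=\kappa:=-h/(1+b)$ and no other nonzero entries. The pair

$$X^*=(I+N)^{-T}\operatorname{diag}(0,X_{22})(I+N)^{-1},\qquad S^*=(I+N)\Pi_1(I+N)^T$$

is feasible and strictly complementary. The $(1,2)$ entries of $(X^*-X,S^*-S)$ are $\kappa(b,1)$. For the second problem they are $-h(a,1)/(1+a)$.

The span of $z$ contains at most one of these two vectors. For one of the problems, the off-diagonal blocks of the error after a step are therefore bounded away from zero, uniformly in $\alpha$. Fix that problem and its matrix $N$.

Scaling with $P=I-N$ makes the solution block diagonal. It preserves $\mathcal P$, $\mathcal D$, and the off-diagonal blocks of their elements. The problem is regular, because the constraints fix $X_{22}$ and $S_{11}$.

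Now scale with $c=t^2$ and $P=\operatorname{diag}(I,tI)$. This fixes the solution and both subspaces, so it maps the problem to itself. It multiplies $X_{12},S_{12}$ by $t$ and $X_{11},S_{22}$ by $t^2$. The image of $(X,S)$ lies in $\mathcal N(\gamma)$ at distance $O(t)$ from the solution. By scale invariance, the error after any step from this image is at least a fixed multiple of $t$. Let $t\to0$. ∎

Taking $\sigma=0$, we see that no scale-invariant choice of norm in the construction of [3] recovers (1).

**The unscaled GN direction.** This direction is the unique minimizer over $\mathcal P\times\mathcal D$ of the Frobenius norm of

$$R=XS+\Delta XS+X\Delta S-\sigma\mu I;$$

see [8]. It satisfies (1), but it has no analogue of Lemma 3.2.

**THEOREM 6.2.** *For every $\gamma\in(0,1)$ there are a problem of order $O((1-\gamma)^{-2})$ and a pair in $\mathcal N(\gamma)$ from which every GN step with $\sigma\in[0,1]$ and $\alpha>0$ ends outside $\mathcal N(\gamma)$.*

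*Proof.* Put $\eta=1-\gamma$ and $p=\lceil(33/\eta)^2\rceil$. For large $L$, take

$$X=\operatorname{diag}(L,1,I_{2p}),\qquad S=\begin{pmatrix}1/L&\eta/\sqrt L\\\eta/\sqrt L&1\end{pmatrix}\oplus(1+\eta)I_p\oplus(1-\eta)I_p.$$

Then $\mu=1$ and $\lambda_{\min}(XS)=\gamma$. Let

$$A_1=e_1e_1^T,\qquad A_2=F_{12},\qquad A_3=\operatorname{diag}(0,1,p^{-1/2}I_p,0),$$

and choose $b,C$ to make $(X,S)$ feasible.

Uniqueness, sign symmetry, and the first two constraints show that $\Delta X$ is diagonal with $\Delta X(1,1)=0$. Write

$$\xi=\Delta X(2,2),\qquad y=-\Delta S(2,2),\qquad(S+\Delta S)(1,2)=\zeta/\sqrt L.$$

The off-diagonal residuals are $R(1,2)=\sqrt L\,\zeta$ and $R(2,1)=(\zeta+\eta\xi)/\sqrt L$. Minimization gives $R(1,1)=0$ and $\zeta=-\eta\xi/(1+L^2)$. The remaining variables minimize

$$\sum_{j\ge2}R(j,j)^2+\frac{L}{1+L^2}\eta^2\xi^2.$$

The equations $R(j,j)=0$, $j\ge2$, form a nonsingular Newton system of linear optimization that does not depend on $L$. As $L\to\infty$, the minimizer therefore converges to the solution of this system, uniformly in $\sigma$. In the limit,

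$$\zeta=0,\qquad\xi=\sigma-1+y,\qquad y=\frac{(1-\sigma)(1+\eta)+\sqrt p\,(1+\eta-\sigma)}{2+\eta}\ge11.$$

For large $L$, positivity of $S+\alpha\Delta S$ thus requires $\alpha\le1/10$.

Let $Z(\alpha)$ be the leading $2\times2$ block of $(X+\alpha\Delta X)(S+\alpha\Delta S)$, and let $\mu(\alpha)$ be the new value of $\mu$. Membership in $\mathcal N(\gamma)$ requires

$$f_L(\alpha):=\det\big(Z(\alpha)-\gamma\mu(\alpha)I\big)\ge0.$$

This polynomial vanishes at $\alpha=0$, and its coefficients converge uniformly in $\sigma$ as $L\to\infty$.

Put $w=1-\alpha+\alpha\sigma$. In the limit $\mu(\alpha)=w$, and the diagonal entries of $Z(\alpha)$ are $w$ and $(w+\alpha y)(1-\alpha y)\le w$. The product of its off-diagonal entries is $\eta^2(1-\alpha)^2(w+\alpha y)$. For $0\le\alpha\le1/10$ we get

$$f_\infty(\alpha)\le\eta^2\big[1-(1-2\alpha)(1+9\alpha)\big]\le-5\eta^2\alpha.$$

Since $f_L(\alpha)/\alpha$ converges uniformly, it is negative on $(0,1/10]$ for all $\sigma$ once $L$ is large. ∎

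## 7. Conclusions

A single search direction can combine the $O(n\log(1/\epsilon))$ bound for long steps with quadratic convergence on regular problems. With two additional right-hand sides, Q-order two persists under strict complementarity alone. Among least squares rules of order $n\ge6$, the quadratic estimate requires giving up scale invariance. The split direction gives it up only in the choice of one subspace, and a poor choice never harms the complexity bound.

Our results assume exact arithmetic and a strictly feasible start, and the local constants depend on the problem. We have not tested the direction numerically. Its behavior with infeasible starting points and sparse data remains to be studied.

## Appendix. Computation of the split direction

1. An eigenvalue decomposition of $X-S$ gives a basis adapted to $\mathcal U$.
2. A Cholesky factorization reduces $S$ to $I$. A block diagonal orthogonal scaling then makes $W_{11}$ and $W_{22}$ diagonal. Transforming the $A_i$ costs $O(mn^3)$ flops.
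3. Equation (4) can now be solved entry by entry, so one application of $\mathcal T$ costs $O(n^3)$ flops.
4. With $\Delta S=-\sum_j\Delta y_jA_j$, system (6) becomes

$$\sum_j\operatorname{Tr}(A_i\mathcal TA_j)\,\Delta y_j=-\operatorname{Tr}\Big(A_i\big(\hat X-X+\mathcal T(\hat S-S)\big)\Big),\qquad i=1,\dots,m.$$

The Schur matrix need not be symmetric, but its symmetric part is positive definite by (5). Counting an eigenvalue decomposition as $O(n^3)$ flops, the total cost is $O(mn^3+m^2n^2+m^3)$. Each further anchor costs $O(n^3+mn^2+m^2)$ flops.
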